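# Limited Storage Forces Bandit Inference: The Limit Experiment for Online Similarity Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

An online test keeps a small summary of a data stream and discards the rest. This article determines the local power functions that such a test can have. Suppose that $B$ batches come from a regular model with $k$ parameters and that the summary takes $w_B$ values. If $B^{j/2}\ll w_B\ll B^{(j+1)/2}$ with $j\le k$, the attainable limits are exactly those of a Gaussian bandit that reveals $j$ adaptively chosen directions of the parameter at a time. Thus every $\frac12\log_2B$ bits buy one direction, and a fraction of that amount buys nothing. For similarity tests we obtain the order of the smallest certifiable margin, and show that an adaptive strategy multiplies the error exponent of a fixed schedule by $k/j$. For a scalar analytic functional, little more than $\frac12\log_2B$ bits suffice to match the offline test uniformly, regardless of the number of nuisance parameters.

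## 1 Introduction

Similarity tests certify that a product, a model or a representation lies within a prescribed margin of a target. When the data arrive as a stream, the test must work from a stored summary. Aggregated estimating equations (Lin & Xi, 2011), cumulative updating (Schifano et al., 2016) and renewable estimation (Luo & Song, 2020) store a parameter vector and a matrix.

Bandit inference learning (BIL; Anonymous), which builds on Chen et al. (2022), aims to keep a single running statistic. A two-armed bandit decides whether each batch estimate or its negative is added. BIL reports higher power than the normal test. For a scalar Gaussian mean with known variance, the Neyman–Pearson lemma excludes such a gain at equal level. The proposal nevertheless raises a basic question: *among all online tests with a given amount of storage, which are best, and do they need a strategy?*

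Inference with finite memory goes back to Cover (1969) and Hellman & Cover (1970); Berg et al. (2024) give a survey. Braverman et al. (2020) showed that computing the majority of $B$ coin tosses takes $\Omega(\log B)$ bits, and that the costs of several coins add up to constant factors. Braverman et al. (2021) located the bias at which polynomially many states become necessary, and Braverman et al. (2024) treated several passes. The closest work is Wu et al. (2026), who determine how the risk of Gaussian mean estimation depends on the number of states, including the logarithmic cost of working memory. Barnes et al. (2020) give related Fisher information bounds under communication constraints.

These results concern particular losses in particular problems. We identify the limit experiment itself, which governs every finite decision problem in every regular model. To our knowledge, this has not been done before under a storage constraint. The contributions are as follows.

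- **Limited storage is equivalent to bandit feedback.** Every online procedure is asymptotically reproduced by a bandit rule whose rank is set by the storage, and every such rule can be implemented (Theorem 3.1).
- **Attainable power is a staircase in the storage.** The steps occur at multiples of $\frac12\log_2B$ bits. They are located to within any diverging number of bits, and each is strict (Corollary 4.1).
- **Nuisance parameters do not move the threshold for a scalar test.** One modular register suffices for the testing problem of BIL (Theorem 3.2).
- **Strategies improve power for vector targets.** The gain over a fixed schedule is a factor $k/j$ in the error exponent (Corollary 4.3).

## 2 Methodology

### 2.1 Online Similarity Test with Limited Storage

The batches $D_1,\dots,D_B$ are i.i.d. elements of a Polish space $\mathcal D$. Each batch has fixed size and is treated as one observation. For a target $c$ and a margin $d_0$, we consider the scalar problem of BIL and its vector analogue:

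$$\mathbf H_0:c-\theta\ge d_0\quad\text{against}\quad \mathbf H_1:c-\theta<d_0,\tag{1}$$

$$\mathbf H_0:|\theta-c|\ge d_0\quad\text{against}\quad \mathbf H_1:|\theta-c|<d_0.\tag{2}$$

A *procedure with $w$ states* holds a state $M_b\in\{1,\dots,w\}$. The initial state may be random. The state $M_b$ is drawn from a Markov kernel $\kappa_b(\cdot\mid M_{b-1},D_b)$, and a decision in a fixed finite set $\mathcal A$ is drawn from a law depending on $M_B$. The kernels are arbitrary and may depend on $b$ and $B$. Only the $\log_2w$ bits carried between batches are charged.

Let $\{P_\theta\}$, with $\theta$ in an open subset of $\mathbb R^k$, be differentiable in quadratic mean at $\theta_0$. That is, the densities satisfy

$$\int\Big(\sqrt{p_{\theta_0+t}}-\sqrt{p_{\theta_0}}-\tfrac12\,t\cdot\ell\,\sqrt{p_{\theta_0}}\Big)^2=o(|t|^2).\tag{3}$$

Assume that the Fisher information is nonsingular, and choose coordinates in which it is the identity. Put $P_{B,h}=P_{\theta_0+h/\sqrt B}$. The *operating characteristic* $\pi_B(h,a)$ is the probability of decision $a$ when the batches have law $P_{B,h}$. The Hellinger bound on total variation gives

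$$|\pi_B(h,a)-\pi_B(h',a)|\le\tfrac12|h-h'|+o(1),\tag{4}$$

uniformly on bounded sets. Every sequence $\pi_B$ therefore has pointwise convergent subsequences.

### 2.2 Bandit Inference with $j$ Registers

Let $0\le j\le k$. An *arm* is a $j\times k$ matrix with orthonormal rows. A *$j$-bandit rule* has a finite number $R$ of rounds. In round $r$ it chooses an arm $U_r$, using the past and independent randomization, and observes

$$Y_r=R^{-1/2}U_rh+\zeta_r,\qquad \zeta_r\ \text{i.i.d. }N(0,I_j).$$

It then takes a decision in $\mathcal A$. Let $\mathcal G_j$ be the pointwise closure of the operating characteristics of all such rules, over all $R$.

The transcripts at $h$ and $h'$ have Kullback–Leibler divergence at most $|h-h'|^2/2$. Hence the members of $\mathcal G_j$ are $\frac12$-Lipschitz, and the closure may be taken along sequences. Ignoring a row shows that $\mathcal G_j\subset\mathcal G_{j+1}$. The class $\mathcal G_0$ consists of constants. The class $\mathcal G_k$ consists of the procedures based on one $N(h,I_k)$ observation, which are the usual offline limits. For $j=k=1$ the arms are $+1$ and $-1$, the two arms of BIL.

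Call a rule *finite* if it satisfies three conditions:

1. It uses finitely many arms.
2. It sees $Y_r$ only through its cell in a finite partition of $\mathbb R^j$ into boxes.
3. Each arm, and the decision, is drawn from a law depending only on the list of earlier arms and cells.

Such a rule runs on a stream as follows.

**Algorithm 1** Bandit inference with $j$ registers

```
Input: D_1, ..., D_B; a finite j-bandit rule with R rounds; a precision K
Set n = floor(B/R) and start an empty list
for r = 1, ..., R do
    Draw an arm U from the rule, given the list. Set T = 0
    for each of the next n batches D do
        T ← T + round(U ℓ(D))
        if some coordinate of T exceeds K√n in absolute value then T ← 0
    end for
    Append U and the cell of T/√n to the list
end for
return the decision of the rule
```

Here each coordinate is rounded at random to a neighboring multiple of $1/K$, preserving its mean. The algorithm has at most $C(2K^2\sqrt B+1)^j$ states, where $C$ depends only on the rule.

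### 2.3 Some Examples

In applications $\theta=\theta(P)$ is often one feature of an otherwise unknown law, so the score cannot be supplied in advance.

**Example 2.1 (Unsupervised learning).** Each batch contains bounded paired activations of two networks, with covariance blocks $\Sigma_{11},\Sigma_{22}\ne0$ and $\Sigma_{12}$. Their linear centered kernel alignment (Kornblith et al., 2019) is

$$\theta(P)=\frac{\|\Sigma_{12}\|_F^2}{\|\Sigma_{11}\|_F\,\|\Sigma_{22}\|_F}.$$

**Example 2.2 (Supervised learning).** Each batch contains binary responses $Y_l$ and bounded covariates $X_l\in\mathbb R^p$ with a nonsingular second-moment matrix. Suppose that the logistic score

$$\mathsf m(D,\beta)=\sum_lX_l\{Y_l-\operatorname{expit}(X_l^\top\beta)\}$$

has mean zero at $\beta(P)$. The functional is the prediction $\theta(P)=\operatorname{expit}(x^\top\beta(P))$ at a fixed $x$.

## 3 Theoretical Results

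### 3.1 The Limit Experiment

**THEOREM 3.1** *Let $0\le j\le k$, and consider procedures with at most $w_B$ states.*

*(a) If $w_B=o(B^{(j+1)/2})$, or if $j=k$, every subsequential pointwise limit of their operating characteristics belongs to $\mathcal G_j$.*

*(b) If $w_B/B^{j/2}\to\infty$, every member of $\mathcal G_j$ is the pointwise limit of the operating characteristics of such procedures. They can be taken in the form of Algorithm 1.*

In particular, suppose the storage is $(s+o(1))\log_2B$ bits, where $s>0$ and $2s$ is not an integer. The set of attainable limits is then exactly

$$\mathcal G_{\min(k,\lfloor 2s\rfloor)}.$$

Part (a) assumes no smoothness or arithmetic structure in the updates. To prove it, we label each state by its conditional decision probabilities under several values of $h$. The labels form a process that is close to a martingale and takes few values at each time. Lemma A.1 shows that such a process can rarely move in $j+1$ independent directions. At most steps, therefore, only $j$ directions of $h$ affect the decision, and these directions define the arm.

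Lemma A.1 is a discrete relative of Krylov's estimate that a nondegenerate diffusion spends little time in a set of small volume (Krylov, 1980, Chapter 2). We prove it directly.

### 3.2 Unknown Nuisance Parameters

Let $\mathcal D$ be compact and let $\mathcal P$ be a weakly compact set of laws on it. Write $Pf=\int f\,dP$. Call $\theta:\mathcal P\to\mathbb R$ *analytic* if every $Q\in\mathcal P$ has a neighborhood in $\mathcal P$ on which

$$\theta(P)=\theta(Q)+\sum_{\nu}a_\nu\prod_{l=1}^{|\nu|}Pt_{\nu_l}.\tag{5}$$

The sum runs over nonempty finite words $\nu$ of positive integers. The functions $t_i$ are continuous, with $|t_i|\le1$, $\|t_i\|_\infty\to0$ and $Qt_i=0$. The coefficients satisfy $\sum_\nu|a_\nu|^{1/2}\rho^{|\nu|}<\infty$ for some $\rho\in(0,1)$. All of these may depend on $Q$.

The influence function is $\chi_Q=\sum_ia_{(i)}t_i$, and we put $\sigma^2(Q)=Q\chi_Q^2$. The Appendix verifies that Examples 2.1 and 2.2 are analytic with continuous $\sigma$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

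**THEOREM 3.2** *Let $\theta$ be analytic, with $\sigma$ positive and continuous. If $w_B/\sqrt B\to\infty$, there are tests of (1) with at most $w_B$ states such that*

$$\sup_{P\in\mathcal P}\left|\,\Pr\nolimits_P(\text{reject }\mathbf H_0)-\Phi\!\left(\frac{\sqrt B\,\{d_0-c+\theta(P)\}}{\sigma(P)}-z_\alpha\right)\right|\longrightarrow0.$$

This is the asymptotic power function of the offline Wald test. If instead $w_B=o(\sqrt B)$, Theorem 3.1(a) with $j=0$ shows that the limiting local power is constant along every regular submodel. The threshold is therefore $\frac12\log_2B$ bits, however many parameters enter $\theta$. For comparison, storing $p$ regression coefficients to accuracy $B^{-1/2}$ already takes about $\frac p2\log_2B$ bits.

## 4 Power Studies

Theorem 3.1 allows power to be calculated in the limit experiment, so no simulation is used. Consider (2) with $\theta_0=c$, $d_0=\delta/\sqrt B$ and $1\le j\le k$. Write $\pi(h)$ for the probability of declaring similarity.

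The first result gives the sharpest possible peak of the power function at the target.

**COROLLARY 4.1** *We have*

$$\max_{\pi\in\mathcal G_j}\{-\operatorname{tr}\nabla^2\pi(0)\}=E(j-\chi_j^2)^+.$$

*Consequently $\mathcal G_0\subsetneq\mathcal G_1\subsetneq\dots\subsetneq\mathcal G_k$, already for tests.*

Next, define

$$\gamma_j(\delta)=\inf\{1-\pi(0):\ \pi\in\mathcal G_j,\ \pi(h)\le\alpha\text{ whenever }|h|\ge\delta\}.$$

When $B^{j/2}\ll w_B\ll B^{(j+1)/2}$, this is the smallest limiting type II error at $\theta=c$ among online tests of local asymptotic level $\alpha$.

**COROLLARY 4.2** *Let $\alpha,\gamma>0$ with $\alpha+\gamma<1$. There are positive constants $c_1,c_2$, depending only on $\alpha$ and $\gamma$, such that*

$$\gamma_j(\delta)>\gamma\ \text{ if }\ \delta^2\le c_1\frac{k}{\sqrt j},\qquad \gamma_j(\delta)\le\gamma\ \text{ if }\ \delta^2\ge c_2\frac{k}{\sqrt j}.$$

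The smallest certifiable margin thus has order $k^{1/2}j^{-1/4}B^{-1/2}$. The upper bound uses a random projection, as in distributed testing (Acharya et al., 2020).

**COROLLARY 4.3** *Fix $\alpha\in(0,1)$. As $\delta\to\infty$,*

$$-\log\gamma_j(\delta)\sim\delta^2/2\qquad\text{for every }1\le j\le k.$$

*Among bandit rules with a deterministic sequence of arms, the optimal exponent is asymptotic to $(j/k)\,\delta^2/2$.*

One register with a strategy therefore attains the offline exponent, while a fixed schedule needs $k$ times as many batches. The strategy first locates the discrepancy and then measures along it, following Chernoff (1959).

## 5 Discussion

A storage constraint makes an online test behave as a bandit rule, although the test sees every batch in full. For a scalar target all arms are equivalent, and one register matches the classical test. For a vector target with fewer than $k$ registers, the choice of arms affects the power.

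The results have several limits. The model and batch size are fixed, and the clock and update rules are not charged as storage. At the transition $w_B\asymp B^{j/2}$, we only place the attainable set between $\mathcal G_{j-1}$ and $\mathcal G_j$. The constants behind Theorem 3.2 depend on the model and may be large. Computing $\gamma_j(\delta)$ at a finite margin remains a stochastic control problem.

## References

J. Acharya, C. Canonne, and H. Tyagi. Distributed signal detection under communication constraints. *COLT*, 2020.

Anonymous. BIL: Bandit inference learning for online representational similarity test. Manuscript.

L. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225, 2024.

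M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.

Z. Chen, S. Feng, and G. Zhang. Strategy-driven limit theorems associated bandit problems. arXiv:2204.04442, 2022.

H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 30, 1959.

T. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 40, 1969.

M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 41, 1970.

K. Hirano and J. Porter. Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117, 2023.

A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

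S. Kornblith, M. Norouzi, H. Lee, and G. Hinton. Similarity of neural network representations revisited. *ICML*, 2019.

N. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

L. Le Cam and G. Yang. *Asymptotics in Statistics*, 2nd edition. Springer, 2000.

N. Lin and R. Xi. Aggregated estimating equation estimation. *Statistics and Its Interface*, 4, 2011.

L. Luo and P. Song. Renewable estimation and incremental inference in generalized linear models with streaming data sets. *JRSS B*, 82, 2020.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 15, 2005.

E. Schifano, J. Wu, C. Wang, J. Yan, and M.-H. Chen. Online updating of statistical inference in the big data setting. *Technometrics*, 58, 2016.

A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

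## A Appendix

Write $P_0=P_{\theta_0}$, and let $\|\cdot\|_2$ be the norm of $L^2(P_0)$. We use two standard facts.

**(F1)** Under (3), $P_0\ell=0$. Suppose $n/B\to v>0$. The law of $n$ draws from $P_{B,h}$ is contiguous to its law at $h=0$, and under it $n^{-1/2}\sum\ell(D_b)\Rightarrow N(\sqrt v\,h,I_k)$. These experiments converge weakly to that Gaussian shift experiment (van der Vaart, 1998, Chapters 6, 7 and 9).

**(F2)** For a finite parameter set, weak convergence of experiments implies convergence in Le Cam's distance. On Polish spaces there are then parameter-free Markov kernels that carry each limit law to within $o(1)$, in total variation, of the corresponding law of the $n$th experiment (Le Cam & Yang, 2000).

### A.1 Two Lemmas

**Lemma A.1.** *Let $(X_b)_{b=0}^B$ be an $\mathbb R^d$-valued process adapted to $(\mathcal F_b)$. Suppose each $X_b$ lies in a deterministic set $S_b$ of at most $w$ points. Put*

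$$m_b=E[X_b-X_{b-1}\mid\mathcal F_{b-1}],\qquad N_b=X_b-X_{b-1}-m_b.$$

*For $t>0$, call step $b$ $t$-spread if $E[\,|\xi\cdot N_b|\mid\mathcal F_{b-1}]\ge t|\xi|$ for all $\xi\in\mathbb R^d$. Then, for every $r>0$,*

$$E\,\#\{t\text{-spread steps}\}\le\frac4{tr}\Big(E|X_B|+E\sum_b|m_b|\Big)+Bwr^d.$$

**Proof.** Let $\mu$ be the uniform probability on the closed unit ball, and set $\tau=tr/4$. We construct continuous functions $\psi_b$ on the ball, backward from $\psi_B=0$, and put

$$u_b(x)=\max_{|\xi|\le1}\{\xi\cdot x-\psi_b(\xi)\}.$$

Each $u_b$ is convex and 1-Lipschitz, and $u_B(x)=|x|$.

Given $\psi_b$ and $x\in S_{b-1}$, let

$$C_x=\{\xi:\ |\xi|\le1,\ \xi\cdot x-\psi_b(\xi)\ge u_b(x)-\tau\}.$$

Call $x$ *light* if $\mu(C_x)\le r^d$. Let $\psi_{b-1}$ be the maximum of $\psi_b$ and the affine functions $\xi\cdot x-u_b(x)+\tau$ for light $x$. Each of these exceeds $\psi_b$ only on $C_x$, and by at most $\tau$. Hence $\int\psi_0\,d\mu\le Bw\tau r^d$. Bounding a maximum below by an average gives

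$$u_0(x)\ge-Bw\tau r^d\quad\text{for all }x.\tag{6}$$

We claim that

$$E[u_b(X_b)\mid\mathcal F_{b-1}]\ge u_{b-1}(X_{b-1})-|m_b|+\tau\,\mathbf 1\{b\text{ is }t\text{-spread}\}.\tag{7}$$

Write $x=X_{b-1}$. By Jensen's inequality, the left side is at least $u_b(x)-|m_b|$. By construction $u_{b-1}\le u_b$, and $u_{b-1}(x)\le u_b(x)-\tau$ if $x$ is light. This proves (7) unless the step is spread and $x$ is not light.

In that case $C_x$ fits in no ball of radius $r$, so it contains points $\xi,\xi'$ with $|\xi-\xi'|>r$. Then

$$u_b(X_b)\ge u_b(x)-\tau-|m_b|+\max(\xi\cdot N_b,\ \xi'\cdot N_b).$$

Since $N_b$ is conditionally centered, the last term has conditional mean $\frac12E[\,|(\xi-\xi')\cdot N_b|\mid\mathcal F_{b-1}]\ge2\tau$. This proves (7). Sum over $b$, take expectations and apply (6). ∎

**Lemma A.2.** *For each $L$ there is a sequence $\epsilon_B\to0$ such that, for $|g|\le L$ and bounded measurable $F$,*

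$$\big|P_{B,g}F-P_0F-B^{-1/2}g\cdot P_0(F\ell)\big|\le\epsilon_B\big(B^{-1/2}\|F\|_2+B^{-1}\|F\|_\infty\big).\tag{8}$$

*In particular, for a constant $C$ depending on $L$ and the model,*

$$|P_{B,g}F-P_0F|\le C\big(B^{-1/2}\|F\|_2+B^{-1}\|F\|_\infty\big).\tag{9}$$

**Proof.** Put $v=g\cdot\ell/(2\sqrt B)$. By (3), $\sqrt{p_{B,g}}=(1+v)\sqrt{p_0}+e$, where $\int e^2=o(1/B)$ uniformly in $|g|\le L$. Thus

$$p_{B,g}-(1+2v)p_0=v^2p_0+2e\sqrt{p_0}+2ev\sqrt{p_0}+e^2.$$

Integrate against $F$. By Cauchy–Schwarz, the second term contributes $o(B^{-1/2})\|F\|_2$, and the last two contribute $o(B^{-1})\|F\|_\infty$. The first contributes at most

$$\frac{L^2}{4B}\Big(B^{1/4}\|F\|_2+\|F\|_\infty\,P_0\big[|\ell|^2;\ |\ell|^2>B^{1/4}\big]\Big).$$

This proves (8). Since $|P_0(F\ell)|\le\|F\|_2$, (9) follows. ∎

### A.2 Proof of Theorem 3.1(a)

Fix a finite set $H\subset\mathbb R^k$ and $\eta>0$. Put $\mathcal I=H\times\mathcal A$. Constants $C$ depend only on the model, $H$ and $\mathcal A$.

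**Step 1: assign an arm to each state.** For $i=(h,a)\in\mathcal I$, let $x_b^i(v)$ be the probability of decision $a$ when the procedure starts from state $v$ at time $b$ and the remaining batches have law $P_{B,h}$. Define

$$F^i_{b,v}(D)=\sum_{v'}\kappa_b(v'\mid v,D)\,x_b^i(v')-x_{b-1}^i(v).$$

Then

$$|F^{(h,a)}_{b,v}|\le1,\qquad P_{B,h}F^{(h,a)}_{b,v}=0.\tag{10}$$

Put $s_{b,v}^2=\sum_i\|F^i_{b,v}\|_2^2$. Let $Z_{b,v}$ be the $|\mathcal I|\times k$ matrix with rows $P_0(F^i_{b,v}\ell)^\top$. Its Frobenius norm is at most $s_{b,v}$. Let $\lambda_{b,v}$ be its $(j+1)$st largest singular value, or zero if there is none.

Choose a finite set $\mathcal U$ of arms whose projections $U^\top U$ are $\eta$-dense, in operator norm, among the orthogonal projections of rank $j$. By approximating the projection onto $j$ leading right singular vectors, choose $U_{b,v}\in\mathcal U$ so that $\Pi_{b,v}=U_{b,v}^\top U_{b,v}$ satisfies

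$$\|Z_{b,v}(I-\Pi_{b,v})\|\le\lambda_{b,v}+\eta s_{b,v}.\tag{11}$$

We omit the subscript $v$ when $v=M_{b-1}$.

For $h\in H$, let $Q_h$ be the law of a modified run in which, given the past, $D_b$ is drawn from $P_{B,\Pi_bh}$. In Steps 2–4, $h$ is fixed and $E$ denotes expectation under $Q_h$. Let $X_b=(x_b^i(M_b))_{i\in\mathcal I}$, and define $m_b,N_b$ as in Lemma A.1 for the filtration generated by the states. Each $X_b$ takes at most $w_B$ values in $[0,1]^{\mathcal I}$.

**Step 2: bound the total fluctuation.** We have $m_b^i=P_{B,\Pi_bh}F_b^i$. By (10) and two applications of (9),

$$|m_b|\le C(B^{-1/2}s_b+B^{-1}).$$

Jensen's inequality, and (9) applied to $(F_b^i)^2$, give

$$
\begin{aligned}
E\big[\,|X_b|^2-|X_{b-1}|^2\mid\mathcal F_{b-1}\big]
&\ge P_{B,\Pi_bh}|F_b|^2-C|m_b|\\
&\ge s_b^2-C(B^{-1/2}s_b+B^{-1})\ \ge\ \tfrac12s_b^2-C/B.
\end{aligned}
$$

Summing and using Cauchy–Schwarz, we obtain

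$$E\sum_bs_b^2\le C,\qquad B^{-1/2}E\sum_bs_b\le C,\qquad E\sum_b|m_b|\le C.\tag{12}$$

**Step 3: the extra directions are negligible.** We prove that

$$B^{-1/2}E\sum_b\lambda_b\to0.\tag{13}$$

Put $d=j+1$. We may assume $d\le\min(k,|\mathcal I|)$, since otherwise $\lambda_b=0$.

Fix $\epsilon\in(0,1)$. Steps with $\sqrt B\lambda_b<\epsilon$ contribute at most $\epsilon$ to (13). Steps with $\sqrt Bs_b>1/\epsilon$ satisfy $B^{-1/2}\lambda_b\le\epsilon s_b^2$, so they contribute at most $C\epsilon$. Call the remaining steps *bad*. Each contributes at most $1/(\epsilon B)$, so it suffices to show that their expected number is $o(B)$.

At a bad step, $\sqrt BZ_b$ lies in a fixed compact set of matrices of rank at least $d$. Hence there is $\epsilon'>0$, independent of $B$, with the following property. At each bad step, some set $J\subset\mathcal I$ of $d$ rows satisfies

$$|(Z_b^J)^\top\xi|\ge\epsilon'B^{-1/2}\quad\text{for all unit }\xi\in\mathbb R^J.$$

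For such $\xi$, put $G=\xi\cdot(F_b^J-m_b^J)$. For large $B$ we have $\|G\|_\infty\le C$ and $\|G\|_2\le2/(\epsilon\sqrt B)$. Since $P_0\ell=0$, for every $T>0$,

$$\epsilon'B^{-1/2}\le|P_0(G\ell)|\le T\,P_0|G|+\|G\|_2\,\big\||\ell|\mathbf 1\{|\ell|>T\}\big\|_2.$$

Choose $T$, independently of $B$, so that the last term is at most $\epsilon'/(2\sqrt B)$. By (9), $P_{B,\Pi_bh}|G|$ differs from $P_0|G|$ by $O(1/B)$. For large $B$, therefore,

$$P_{B,\Pi_bh}|G|\ge t:=\frac{\epsilon'}{3T\sqrt B}.$$

Also $G(D_b)=E[\xi\cdot N_b^J\mid\mathcal F_{b-1},D_b]$. By Jensen's inequality, the step is $t$-spread for the $d$-dimensional process $X^J$.

Apply Lemma A.1 to each of the finitely many processes $X^J$, with $r=(w_B\sqrt B)^{-1/(d+1)}$. Together with (12), it yields

$$\frac1B\,E\,\#\{\text{bad steps}\}\le C_\epsilon\Big(\frac1{r\sqrt B}+w_Br^d\Big)=2C_\epsilon\Big(\frac{w_B}{B^{d/2}}\Big)^{1/(d+1)}\to0.$$

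This proves (13).

**Step 4: compare the two runs.** Take $i=(h,a)$. Then $EX_0^i=\pi_B(h,a)$, while $EX_B^i$ is the probability $Q_h(a)$ of decision $a$ in the modified run. By (10),

$$Q_h(a)-\pi_B(h,a)=E\sum_b(P_{B,\Pi_bh}-P_{B,h})F_b^i.$$

By (8) and (11), the $b$th term has absolute value at most

$$B^{-1/2}|h|(\lambda_b+\eta s_b)+2\epsilon_B(B^{-1/2}s_b+B^{-1}).$$

Thus (12) and (13) give

$$\max_{H\times\mathcal A}|Q_h(a)-\pi_B(h,a)|\le C\eta+o(1).\tag{14}$$

**Step 5: simulate the modified run by a Gaussian bandit.** We reduce to finitely many rounds, where Gaussian representations are familiar (Hirano & Porter, 2023). Let $q=|\mathcal U|$, fix $R>q$, and put $n=\lceil B/(R-q)\rceil$. A *packet* for arm $U$ consists of $n$ independent draws from $P_{B,U^\top Uh}$.

Keep a buffer for each arm. At step $b$, take an unused draw from the buffer of $U_b$, first ordering a new packet if that buffer is empty. This produces a run with law $Q_h$. If arm $U$ is used $B_U$ times, the number of packets ordered is

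$$\sum_U\lceil B_U/n\rceil\le B/n+q\le R.$$

By (F1) and (F2), each packet can be generated from one $N(Uh/\sqrt{R-q},I_j)$ observation by a kernel that does not depend on $h$. The total variation error is $o(1)$ for every $h\in H$. Generate the packets in this way and ignore unused rounds. This defines a $j$-bandit rule with $R$ rounds whose operating characteristic satisfies

$$\tilde\pi_B\big(\sqrt{R/(R-q)}\;h,\ a\big)=Q_h(a)+o(1).$$

By (14) and the Lipschitz property,

$$\limsup_B\max_{H\times\mathcal A}|\pi_B-\tilde\pi_B|\le C\eta+\tfrac12\big(\sqrt{R/(R-q)}-1\big)\max_{h\in H}|h|.$$

Let $R\to\infty$ and then $\eta\to0$. Every subsequential limit of $\pi_B$ is thus approximated by bandit rules on every finite set, so it lies in $\mathcal G_j$. ∎

### A.3 Proof of Theorem 3.1(b)

The case $j=0$ is immediate, so let $j\ge1$.

We first approximate a given bandit rule by finite rules. When the rule requests $U$, pull a nearest arm $U'$ in a finite net and record the cell of the outcome. Hand the rule a fresh $N(0,I_j)$ vector conditioned to lie in that cell.

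Relative to $N(0,I_j)$, this vector has as density the cell average of $\exp(\mu\cdot y-|\mu|^2/2)$, where $\mu=U'h/\sqrt R$. As the net and the partition are refined, its law tends to $N(Uh/\sqrt R,I_j)$ in total variation, uniformly in $U$ and in bounded $h$. The operating characteristics therefore converge.

In the modified rule, $h$ enters the likelihood only through the probabilities of the recorded cells given the pulled arms. The conditional law of the next arm or decision, given the list of earlier arms and cells, is thus free of $h$. Using these conditional laws gives a finite rule with the same operating characteristic.

Now fix a finite rule and run Algorithm 1. Let $K\to\infty$ slowly enough that the number of states is at most $w_B$. In a round with arm $U$, (F1) gives

$$n^{-1/2}\sum U\ell(D_b)\Rightarrow N(Uh/\sqrt R,I_j).$$

The normalized rounding error has second moment at most $j/K^2$. A reset has probability $O(K^{-2})$ at $h=0$, by Kolmogorov's inequality, and hence probability $o(1)$ at each $h$, by contiguity. The cell probabilities therefore converge. Different rounds use independent batches, so the operating characteristic converges to that of the finite rule.

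A diagonal argument gives convergence to any member of $\mathcal G_j$ on a countable dense set. By (4), convergence holds everywhere. ∎

### A.4 Proof of Theorem 3.2

Put $\Delta(P)=d_0-c+\theta(P)$, so that $\mathbf H_0$ reads $\Delta\le0$. By (5), $\Delta$ is continuous and hence bounded. We estimate products without bias, as in Bernoulli factories (Nacu & Peres, 2005). We then read $\Delta$ from its residues at successive scales, as in phase estimation (Kitaev, 1995).

**Lemma A.3.** *Fix $\epsilon\in(0,\frac14)$ and $Q\in\mathcal P$. There are a neighborhood $\mathcal N_Q$ of $Q$ and a constant $C_0$ such that the following holds for all large $n$ and all $\Lambda\ge1/n$. There is a randomized statistic $\tilde\Delta$ of $n$ batches whose residue modulo $\Lambda$ can be computed online with at most $C_0\Lambda n$ states, and which satisfies, for all $P\in\mathcal N_Q$,*

$$\tilde\Delta=\Delta(P)+\frac1{n'}\sum_{b\le n'}\{\chi_Q(D_b)-P\chi_Q\}+e,\qquad Ee^2\le\frac\epsilon n,\tag{15}$$

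*where $n'=\lfloor(1-\epsilon)n\rfloor$.*

**Proof.** Consider the words with $r=|\nu|\ge2$ and $a_\nu\ne0$. Put

$$A=1+\sum_\nu|a_\nu|^{1/2}\rho^{r},\qquad p_\nu=|a_\nu|^{1/2}\rho^r/A,$$

so that $\sum p_\nu\le1$. Take a large integer $L$ and set $\eta=\sqrt{2/L}$. Choose $\mathcal N_Q$ so that (5) holds and $\sup_i|Pt_i|\le L^{-1/2}$ on it.

To process a letter $i$, read $L$ batches, replace each $t_i(D)$ by a random sign with that mean, and average the signs. The average $\bar t$ has mean $Pt_i$, and $E\bar t^{\,2}\le\eta^2$.

To process a word, treat its letters in turn on fresh batches. Multiply the first two averages. For each later letter, multiply by $\operatorname{sgn}\bar t$ with probability $|\bar t|$, and by zero otherwise. The result $W_\nu$ uses $rL$ batches and satisfies

$$EW_\nu=\prod_lPt_{\nu_l},\qquad EW_\nu^2\le\eta^{r+2}.$$

The number of states needed depends only on $L$, because the clock determines the current word and letter.

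Let $\bar W_\nu$ be the average of $N_\nu=\lfloor\epsilon np_\nu/(rL)\rfloor$ independent copies. All copies together use at most $\epsilon n$ batches, which we take after the first $n'$. Define

$$\hat\Delta=\Delta(Q)+\frac1{n'}\sum_{b\le n'}\chi_Q(D_b)+\sum_{N_\nu\ge1}a_\nu\bar W_\nu.$$

The last sum has variance at most

$$\sum_\nu a_\nu^2\,\eta^{r+2}\frac{2rL}{\epsilon np_\nu}\le\frac{4A^4}{\epsilon n}\sup_{r\ge2}r(\eta/\rho^4)^r\le\frac\epsilon{3n},$$

provided $L$ is large enough. Omitted words have $p_\nu<rL/(\epsilon n)$, so the bias is at most

$$\sum_{N_\nu=0}|a_\nu|\eta^r\le\frac{A^2L}{\epsilon n}\sup_{r\ge2}r(\eta/\rho^2)^r=O(1/n).$$

Finally, $\hat\Delta$ is a sum of at most $n+1$ terms that become available one at a time. Let $G=\lceil\Lambda n/\sqrt\epsilon\,\rceil$, and round each term without bias to a neighboring point of $(\Lambda/G)\mathbb Z$. Call the resulting sum $\tilde\Delta$. Rounding adds variance at most $(n+1)\epsilon/(4n^2)\le\epsilon/(3n)$, which proves (15) for large $n$. The running sum modulo $\Lambda$ takes only $G$ values, which proves the bound on states. ∎

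**Proof of the theorem.** Fix a small $\epsilon$. Shrink $\mathcal N_Q$ so that $\sigma(P)/\sigma(Q)$ and $\operatorname{Var}_P(\chi_Q)/\sigma^2(Q)$ are within $\epsilon$ of one on it. Then (15) gives $E(\tilde\Delta-\Delta)^2\le C_1/n$, where $C_1$ depends only on $\max\sigma$.

*Pilot.* In the bounded Lipschitz metric, cover $\mathcal P$ by finitely many balls with centers $Q$ and radii $r_Q$, chosen so that $\mathcal N_Q$ contains all members of $\mathcal P$ within $3r_Q$ of $Q$. Store a fixed number of initial batches, rounded to a finite net of $\mathcal D$. The number and the net can be chosen so that, for every $P$, the empirical law is within $\min r_Q$ of $P$ with probability at least $1-\epsilon$.

Select a center $Q$ within $2r_Q$ of the empirical law, or any center if there is none. Then $P\in\mathcal N_Q$ with probability at least $1-\epsilon$. The pilot uses a number of states independent of $B$. We condition on a successful pilot.

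*Stages.* Put $\Lambda_i=2^i/(\epsilon\sqrt B)$, and let $m$ be the least positive integer with $\Lambda_m\ge1+4\max|\Delta|$. Set

$$n_0=\lfloor(1-2\epsilon)B\rfloor,\qquad n_i=\lfloor\epsilon B2^{-i}\rfloor\quad(1\le i\le m).$$

For large $B$, these blocks and the pilot fit in the stream. Moreover $\min_in_i\to\infty$, because $2^m=O(\sqrt B)$.

For $i=m,m-1,\dots,0$, apply Lemma A.3 to $n_i$ fresh batches with modulus $\Lambda_i$. Let $y_i\in[-\Lambda_i/2,\Lambda_i/2)$ represent the residue of $\tilde\Delta_i$.

- At a stage $i\ge1$, stop if $|y_i|>\Lambda_i/16$, and reject exactly when $y_i>0$. Otherwise erase the register and continue.
- At stage $0$, reject exactly when $y_0>z_\alpha\sigma(Q)/\sqrt B$.

Since $1\le\Lambda_in_i\le\sqrt B/\epsilon$, the test has at most $C_\epsilon\sqrt B$ states.

*Power.* Define every $\tilde\Delta_i$ whether or not its stage is reached. We have $n_i\Lambda_i^2\ge2^{i-1}/\epsilon$. By Chebyshev's inequality, with probability $1-O(\epsilon)$,

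$$|\tilde\Delta_i-\Delta|\le\Lambda_i/32\quad\text{for all }0\le i\le m.\tag{16}$$

Assume (16). Every stage that is reached satisfies $|\Delta|\le\Lambda_i/4$, and hence $y_i=\tilde\Delta_i$. Indeed, this holds at stage $m$, and continuing from stage $i$ implies $|\Delta|\le3\Lambda_i/32<\Lambda_{i-1}/4$.

If the test stops at a stage $i\ge1$, then $\Delta$ has the sign of $y_i$ and $|\Delta|>\Lambda_0/16$. So $\tilde\Delta_0$ has the same sign and $|\tilde\Delta_0|>\Lambda_0/32$. For small $\epsilon$, this exceeds $|z_\alpha|\sigma(Q)/\sqrt B$. Whether or not it stops early, the test therefore rejects exactly when

$$\sqrt B\,\tilde\Delta_0>z_\alpha\sigma(Q).$$

Apply the Berry–Esseen theorem to the bounded summands in (15), and Chebyshev's inequality to $e$. The law of $\sqrt B(\tilde\Delta_0-\Delta)/\sigma(P)$ is then within $O(\epsilon^{1/3})+o(1)$ of $N(0,1)$ in Kolmogorov distance, uniformly over the finitely many centers and $P\in\mathcal N_Q$. The supremum in the theorem is thus $O(\epsilon^{1/3})+o(1)$.

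Finally, let $\epsilon\to0$ slowly enough that the $o(1)$ term still vanishes and $C_\epsilon\sqrt B\le w_B$. ∎

**Verification of the examples.** Example 2.1 is a real analytic function of finitely many means of continuous functions. Its Taylor coefficients satisfy $|a_\nu|\le C^{|\nu|}$ over a finite alphabet, which gives (5).

In Example 2.2, bounded covariates give an expansion

$$\mathsf m(D,\beta)=\sum_{\iota\in\mathbb N^p}\mathsf m_\iota(D)\,(\beta-\beta(Q))^\iota,\qquad\|\mathsf m_\iota\|_\infty\le Cs^{-|\iota|},$$

for some $s>0$. Take as letters the coordinates of $t_\iota=(2C)^{-1}(s/2)^{|\iota|}(\mathsf m_\iota-Q\mathsf m_\iota)$, and put $y_\iota=4^{-|\iota|}Pt_\iota$. The score equation becomes

$$Q\mathsf m(\cdot,\beta)+2C\sum_\iota y_\iota\,\{8(\beta-\beta(Q))/s\}^\iota=0.$$

Its left side is holomorphic near $(\beta(Q),0)$ in $\mathbb C^p\times l^1$, with invertible derivative in $\beta$. The implicit function theorem gives a holomorphic solution. By strict concavity of the logistic log-likelihood, this solution is $\beta(P)$ for $P$ near $Q$.

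Cauchy's estimates now give $|a_\nu|\le C_2^{|\nu|}\prod_l4^{-|\iota_l|}$, where $\iota_l$ is the multi-index of the $l$th letter. Since $\sum_\iota2^{-|\iota|}<\infty$, the summability required in (5) holds for small $\rho$.

In both examples $\chi_Q$ is the usual delta-method influence function. It is continuous in $Q$ in the supremum norm, so $\sigma$ is continuous.

### A.5 Proofs of the Corollaries

For a bandit rule, put

$$S_r=R^{-1/2}\sum_{l\le r}U_l^\top Y_l,\qquad S=S_R,\qquad V=R^{-1}\sum_{l\le R}U_l^\top U_l.$$

The likelihood ratio of $h$ to $0$ is $L_h=\exp(h\cdot S-\frac12h^\top Vh)$. Moreover $V\preceq I$, $\operatorname{tr}V=j$ and $E_0|S|^2=j$.

**Proof of Corollary 4.1.** Let $f(x)=(j-x)^+$. Differentiating $\pi(h)=E_0[\phi L_h]$ for a test $\phi$ gives

$$-\operatorname{tr}\nabla^2\pi(0)=E_0[\phi\,(j-|S|^2)]\le E_0f(|S|^2).$$

With $\zeta\sim N(0,I_j)$, define $f_r(x)=Ef(|\sqrt x\,e_1+\sqrt{1-r/R}\,\zeta|^2)$ for $x\ge0$. This function is convex. Indeed, for $r<R$ it is a Poisson average, with mean proportional to $x$, of the convex sequence $N\mapsto Ef((1-r/R)\chi^2_{j+2N})$.

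Put $x=|S_{r-1}|^2$ and $\rho=|U_rS_{r-1}|\le\sqrt x$. At $h=0$, given the past, $|S_r|^2$ has the law of

$$x+2\rho\,\zeta_1/\sqrt R+|\zeta|^2/R,$$

where $\zeta_1$ is the first coordinate of $\zeta$. The expectation of $f_r$ at this variable is even and convex in $\rho\in[-\sqrt x,\sqrt x]$. It is thus largest at $\rho=\sqrt x$, where it equals $f_{r-1}(x)$. Hence $E_0f(|S|^2)\le f_0(0)=Ef(\chi_j^2)$. The one-round test $\mathbf 1\{|Y_1|^2<j\}$ attains the bound.

All bandit power functions are Gaussian convolutions of $[0,1]$-valued functions, so their third derivatives are uniformly bounded. The inequality therefore passes to $\mathcal G_j$. Finally, $E(j-\chi_j^2)^+$ increases strictly with $j$, by Jensen's inequality on adding an independent $1-\chi_1^2$. ∎

**Proof of Corollary 4.2.** Let $\bar L$ and $\bar\pi$ be the averages of $L_h$ and $\pi(h)$ over $h\sim N(0,\tau^2I_k)$. Gaussian integration gives

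$$-E_0\log\bar L=\tfrac12E_0\big[\log\det(I+\tau^2V)-S^\top(\tau^{-2}I+V)^{-1}S\big]\le\tfrac12\Big(\tau^2j-\frac{\tau^2j}{1+\tau^2}\Big)\le\frac{\tau^4j}2.$$

By Pinsker's inequality, $\pi(0)\le\bar\pi+\tau^2\sqrt j/2$. This passes to $\mathcal G_j$ by dominated convergence.

Put $\epsilon=1-\alpha-\gamma$. Choose $C$ with $\Pr(\chi_k^2<k/C)\le\epsilon/3$ for every $k$, and take $\tau^2=C\delta^2/k$. A test of level $\alpha$ then has $\bar\pi\le\alpha+\epsilon/3$. If $\delta^2\sqrt j/k$ is small enough, it follows that $\pi(0)\le\alpha+2\epsilon/3<1-\gamma$.

Conversely, use one round with a uniformly random arm, and reject when $|Y_1|^2\le j+\sqrt{2j/\gamma}$. Chebyshev's inequality gives $\pi(0)\ge1-\gamma$.

The ratio $|U_1h|^2/|h|^2$ is distributed as the share of the first $j$ coordinates in the squared norm of an $N(0,I_k)$ vector. So, for $|h|\ge\delta$, we have $\lambda:=|U_1h|^2\ge c_\alpha\delta^2j/k$ with probability at least $1-\alpha/2$. Given $U_1$, the statistic $|Y_1|^2$ has mean $j+\lambda$ and variance $2j+4\lambda$. If $\lambda/\sqrt j$ exceeds a constant depending on $\alpha$ and $\gamma$, the conditional rejection probability is at most $\alpha/2$. Taking $c_2$ large completes the proof. ∎

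**Proof of Corollary 4.3.** In the full Gaussian experiment, the Neyman–Pearson lemma for $0$ and one point with $|h|=\delta$ gives $\gamma_j(\delta)\ge\Phi(z_\alpha-\delta)$.

For deterministic arms, choose that point so that $h^\top Vh\le\delta^2j/k$. The type II error is then at least $\Phi(z_\alpha-\delta\sqrt{j/k})$. To attain this exponent, use $k$ rounds and observe coordinates $r,\dots,r+j-1$ modulo $k$ in round $r$. This yields $\hat h\sim N(h,(k/j)I_k)$. Rejecting when $|\hat h|<\delta-C$ has level $\alpha$ for a suitable constant $C$, and its exponent is asymptotic to $(j/k)\delta^2/2$.

For the adaptive rule, take $R>k$. Use the same cycle in the first $k$ rounds, obtaining $\hat h\sim N(h,(R/j)I_k)$. In the remaining rounds, use an arm whose first row is $u=\hat h/|\hat h|$. These rounds give

$$y=u\cdot h+\zeta,\qquad\zeta\sim N\big(0,R/(R-k)\big)\ \text{ independent of }\hat h.$$

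Since $u\cdot h\ge|h|-2|\hat h-h|$, we have $y-|h|\ge\zeta-2|\hat h-h|$. The law of the right side does not depend on $h$. Let $-C_R$ be its $\alpha$-quantile.

Rejecting when $y<\delta-C_R$ has level $\alpha$, and its type II error at $h=0$ is

$$\Phi\big(-\sqrt{1-k/R}\,(\delta-C_R)\big).$$

Let $\delta\to\infty$ and then $R\to\infty$. ∎
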